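# Boundary Layers in Spline Regression for Misclassified Competing Risks Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Proportional cause-specific hazards models with misclassified causes of failure can be fitted by representing each log cumulative baseline hazard as a monotone B-spline. A spline is finite at time zero, whereas a log cumulative hazard equals minus infinity there. We determine what this mismatch does to the regression estimator when there are $K\asymp n^\nu$ knots, $0<\nu<1/2$. The estimator is consistent, but the fitted hazards converge at the exact rate $K^{-1/2}$, however smooth the true hazards are. With correctly recorded causes, the regression bias is of order $K^{-2}$, and $\nu>1/4$ is the sharp condition for efficiency. Under misclassification, the likelihood can use one cause to compensate for the poor fit of another near time zero, and the error then has exact order $K^{-1}$. For two causes and any nonzero covariate-independent misclassification rates, this occurs on an open set of smooth baseline hazards, where no $\nu<1/2$ gives root-$n$ consistency. A small change to the parameterization restores efficiency.

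## 1 Introduction

When causes of failure are misclassified, the hazard of each recorded cause is a mixture of the hazards of the true causes. For example, in HIV programs an unreported death is recorded as a gap in care. The baseline hazards then no longer cancel from the partial likelihood. Ha and Tsodikov [1] addressed this with estimating equations. Balanos et al. [2] proposed maximizing the full likelihood, with a monotone B-spline on $[0,\tau]$ for each log cumulative baseline hazard. They gave a consistency theorem and indicated that root-$n$ asymptotic normality follows by similar methods.

This parameterization comes from interval-censored data [3, 4], where inspection times can be assumed bounded away from zero. Exactly observed failures, however, occur arbitrarily close to zero. Condition C3 of [2] requires the true log cumulative hazard to be continuously differentiable on $[0,\tau]$. Since a cumulative hazard vanishes at zero, no continuous failure time satisfies this condition. It is natural to ask whether the difficulty is only technical. Can a misfit confined to the first few knot intervals affect the estimated hazard ratios, and does the answer depend on misclassification?

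To our knowledge, this question has not been studied. Efficiency results for log-hazard splines [5, 6] concern a smooth target and do not apply here. Monotone splines for a transformation function have also been used with right-censored data [7]. Royston and Parmar [8] avoid the singularity by using a spline in log time. The usual sufficient condition for efficiency, a nuisance error of order $o_p(n^{-1/4})$, fails here for every knot rule considered in [2].

In this work, we derive an expansion of the regression estimator with an explicit boundary term. Without misclassification the term vanishes, and we obtain a sharp knot threshold that also applies to the ordinary Cox model. With misclassification the term can dominate the sampling error. We assume throughout that the misclassification probabilities are known, as in the simulations of [2], so the effect is unrelated to external validation.

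Section 2 describes the model and the estimator. Section 3 gives the asymptotic results, Section 4 a corrected estimator, and Section 5 a discussion. Regularity conditions and proofs are in the Appendix.

## 2 Methodology

### 2.1 Notation

We observe $n$ independent copies of $O=(X,\Delta_1^*,\ldots,\Delta_k^*,Z)$. Here $X\le\tau$ is the follow-up time, $\Delta_j^*$ indicates a failure recorded as cause $j$, and $Z$ is a covariate vector. Let $Y(t)=I(X\ge t)$. The hazard of true cause $h$ is $\lambda_h(t)\exp(\beta_h^\top Z)$, and $\Lambda_h$ is its cumulative baseline. True values carry a subscript zero.

We write $P$ for expectation and $\mathbb P_n$ for the sample average. The notation $A_n\asymp_p B_n$ means that $A_n/B_n$ lies between two positive constants with probability tending to one.

### 2.2 Misclassification probabilities

Let $\pi_{jh}(t,z)$ be the probability that a failure from cause $h$ is recorded as cause $j$. The hazard of recorded cause $j$ and the posterior probability of true cause $h$ are
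$$
\mu_j(t,z)=\sum_h\pi_{jh}(t,z)\lambda_{0,h}(t)e^{\beta_{0,h}^\top z},\qquad
w_h(t,j,z)=\frac{\pi_{jh}(t,z)\lambda_{0,h}(t)e^{\beta_{0,h}^\top z}}{\mu_j(t,z)}.
$$
Put $w=(w_1,\ldots,w_k)^\top$ and $Q_tf=\sum_jE\{Y(t)\mu_j(t,Z)f(t,j,Z)\}$.

For a direction $v=(v_1,\ldots,v_k)$ in the space of regression coefficients, let $Z_v=(v_h^\top Z)_{h\le k}$ and
$$
M(t)=Q_t(ww^\top),\qquad g_v(t)=M(t)^{-1}Q_t(ww^\top Z_v),\qquad \xi_v=Z_v-g_v(t).
$$
By construction,
$$
Q_t\{w\,(w\cdot\xi_v)\}=0. \tag{1}
$$
Thus $g_v$ projects the regression score onto the scores for the baseline hazards. The efficient score $\tilde\ell$ and information $\mathcal I$ are given by
$$
v^\top\tilde\ell=\sum_j\Big\{\Delta_j^*(w\cdot\xi_v)(X,j,Z)-\int_0^X(w\cdot\xi_v)\mu_j\,dt\Big\},\qquad
v^\top\mathcal Iv=\int_0^\tau Q_t(w\cdot\xi_v)^2dt.
$$
We call an estimator *efficient* if it equals $\beta_0+\mathcal I^{-1}\mathbb P_n\tilde\ell+o_p(n^{-1/2})$.

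### 2.3 Estimation approach

Take knots $0=t_0<\cdots<t_K=\tau$, with $K\asymp n^\nu$ and $0<\nu<1/2$. Let each $\phi_h$ be a spline of fixed order $m\ge3$ with nondecreasing B-spline coefficients. Cubic splines have $m=4$. Following [2], set $\theta=(\beta,\phi)$, $\Lambda_h=e^{\phi_h}$, $\lambda_h=e^{\phi_h}\phi_h'$, and
$$
\ell_n(\theta)=\sum_{i=1}^n\Big[\sum_j\Delta_{ij}^*\log\Big\{\sum_h\pi_{jh}(X_i,Z_i)\lambda_h(X_i)e^{\beta_h^\top Z_i}\Big\}-\sum_h\Lambda_h(X_i)e^{\beta_h^\top Z_i}\Big]. \tag{2}
$$
Let $\hat\theta$ be any estimator with $\ell_n(\hat\theta)\ge\sup\ell_n-o(1)$. Requiring strictly increasing coefficients does not change the supremum, so that version is covered too.

Write $y_h=\hat\lambda_h/\lambda_{0,h}$, $a_h=\hat\Lambda_h(0)/\lambda_{0,h}(0)$ and $\chi=\sum_h(\sqrt{y_h}-1)^2$. For a nonnegative vector $x$, put $w_h^x=w_hx_h/(w\cdot x)$, with $w^x=w$ if $w\cdot x=0$. The *boundary term* $b_n$ is defined by
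$$
v^\top b_n=Q_0(\xi_v\cdot R),\qquad
R_h=w_ha_h+\int_0^\tau\{w\cdot y(t)-1\}\{w_h^{y(t)}-w_h\}\,dt, \tag{3}
$$
where $w$ and $\xi_v$ are evaluated at time zero.

## 3 Asymptotic properties of the estimator

All results assume conditions A1–A4 of the Appendix. These allow equally spaced knots as well as knots at empirical quantiles of the failure times.

**Theorem 1.** *We have $\int_0^\tau\chi\,dt\asymp_pK^{-1}$ and $\sum_h\hat\Lambda_h(0)\asymp_pK^{-1}$. Moreover, $b_n=O_p(K^{-1})$ and*
$$
\hat\beta-\beta_0=\mathcal I^{-1}(\mathbb P_n\tilde\ell-b_n)+O_p(K^{-2})+o_p(n^{-1/2}). \tag{4}
$$

The estimator is therefore consistent. However, the cumulative hazard estimates are never root-$n$ consistent in the supremum norm.

For the next result, let $\bar z_h(t)=E\{Y(t)Ze^{\beta_{0,h}^\top Z}\}/E\{Y(t)e^{\beta_{0,h}^\top Z}\}$.

**Theorem 2.** *Suppose there is no misclassification. Then $b_n=0$, and $\hat\beta$ is efficient if $\nu>1/4$. If $\nu\le1/4$ and $\bar z_h'(0)\ne0$ for some $h$, then*
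$$
|\hat\beta-\beta_0-\mathcal I^{-1}\mathbb P_n\tilde\ell|\asymp_pK^{-2},
$$
*so $\hat\beta$ is not efficient.*

The vector $-\bar z_h'(0)$ is the covariance between $Z$ and the total hazard of failure or censoring at time zero, under the law of $Z$ tilted by $e^{\beta_{0,h}^\top Z}$. If $\beta_{0,h}\ne0$, it vanishes for at most one value of $\lambda_{0,h}(0)$.

For assumed smoothness $p$, the range in [2] is $1/\{2(1+p)\}<\nu<1/(2p)$. The whole range for $p=1$ lies above the threshold of Theorem 2, and the whole range for every $p\ge2$ lies below it. Under misclassification, even the range for $p=1$ can fail.

**Theorem 3.** *There is a constant $\kappa_m>0$, depending only on the spline order, with the following property. Let $k=2$, $\pi_{12}>0$ and $\beta_{0,1}\ne\beta_{0,2}$. Suppose that either*

*(i) $\pi_{21}\equiv0$, and $w_1(0,1,z)$ is at most $\kappa_m$ and is a strictly increasing function of a nonzero linear combination of $z$; or*

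*(ii) the $\pi_{jh}(0,z)$ do not depend on $z$, and $\lambda_{0,1}(0)/\lambda_{0,2}(0)$ is sufficiently small.*

*Then, for every $0<\nu<1/2$,*
$$
|\hat\beta-\beta_0|\asymp_pK^{-1}.
$$
*In particular, $\sqrt n\,|\hat\beta-\beta_0|\to\infty$ in probability, and any confidence region of diameter $O_p(n^{-1/2})$ containing $\hat\beta$ has coverage tending to zero.*

Case (i) is the unidirectional design of [2], in a population where the earliest recorded gaps in care are mostly unreported deaths. In case (ii), the threshold depends only on $m$, $\pi(0)$, $\beta_0$ and the law of $Z$. The true hazards may be constant, and the misclassification rates may be arbitrarily small. Relabeling the causes if necessary, Theorems 2 and 3 give the following characterization.

**Corollary.** *Let $k=2$ and $\beta_{0,1}\ne\beta_{0,2}$, and let misclassification be independent of the covariates. Then $\hat\beta$ is efficient for all baseline hazards satisfying A2 if and only if there is no misclassification and $\nu>1/4$.*

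The mechanism is as follows. With correct labels, each cause separately fits the best available approximation to $\log t$ near zero. With misclassification, the likelihood involves a sum of fitted hazards, and a sum of two different shapes can fit better than the best single shape. The fitted ratio of the hazards is then wrong by a nonvanishing amount over a period of length of order $1/K$. The regression coefficients absorb part of this error.

## 4 A corrected estimator

Constrain $\phi_h(0)=0$, and use
$$
\Lambda_h=e^{\phi_h}-1,\qquad\lambda_h=e^{\phi_h}\phi_h'
$$
in (2). The basis and the monotonicity constraints are unchanged, but the target is now the smooth function $\log(1+\Lambda_{0,h})$.

**Theorem 4.** *Suppose A2 holds with $r$ derivatives, where $2\le r\le m-1$. If $1/(4r)<\nu<1/2$, the corrected regression estimator is efficient. In particular, its error multiplied by $\sqrt n$ converges in law to $N(0,\mathcal I^{-1})$.*

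This holds for any number of causes, and it includes the entire knot range of [2] for $p=r+1$.

## 5 Discussion

The singularity at time zero is harmless for regression when the causes are correctly recorded and there are enough knots. Under misclassification it can determine the rate of convergence. The correction in Section 4 removes it without adding parameters.

Our results are asymptotic. We have not computed $\kappa_m$ or the bias constants, and the bias may be small at common sample sizes, so the theorems do not conflict with the simulations in [2]. For misclassified models outside Theorem 3, expansion (4) still holds, but we have not determined the exact order of $b_n$.

## Appendix

We assume the following conditions.

- **A1.** $Z$ is bounded with nonsingular covariance matrix, and $\beta_0$ is interior to a compact parameter set. Censoring is independent of the failure time and the true and recorded causes given $Z$, and $P(X=\tau\mid Z)$ is bounded away from zero.
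- **A2.** The $\lambda_{0,h}$ are positive on $[0,\tau]$. They, the $\pi_{jh}(\cdot,z)$, and $E\{Y(\cdot)\mid Z=z\}$ have two continuous derivatives, bounded uniformly in $z$.
- **A3.** $\pi_{jj}\ge c_0>1/2$. Each $\pi_{jh}$ is either identically zero or bounded away from zero.
- **A4.** For a nonrandom $\delta\asymp1/K$, we have $t_i/\delta\to i$ in probability for each fixed $i$. With probability tending to one, every $I_i=[t_{i-1},t_i]$ has length between $c\delta$ and $C\delta$, and no failure time lies in any $(t_i-n^{-3},t_i)$.

Inequalities involving the data hold, with nonrandom constants, on events of probability tending to one. In subsequence arguments we take an arbitrary outcome from the $n$th event. The events are chosen so that the convergences in probability being used hold along every such sequence.

Put
$$
\varepsilon_n=K(\log n)^4/n,\qquad\check\beta=\hat\beta-\beta_0,\qquad\zeta=|\check\beta|^2+\varepsilon_n,\qquad x_h=y_he^{\check\beta_h^\top Z}.
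$$
Then $\varepsilon_n=o(n^{-1/2})$ and $n^{-1/2}=o(\delta)$. We use $y,x,\chi,\check\beta$ for a general $\theta$ as well. Note that $\chi\asymp\min(|y-1|,|y-1|^2)$.

We use two standard spline facts [9]. First, the largest coefficient active on a knot interval is comparable to the supremum of the spline on that interval (*local stability*). Second, there are bounded local quasi-interpolants that reproduce polynomials of degree below the order. Throughout, $B_i$ denotes a B-spline of order $m-1$. A spline has nondecreasing coefficients exactly when its derivative has nonnegative coefficients in this basis.

### Likelihood comparisons

**Lemma 1.** *Let $W(O)$ be a fixed vector statistic. Let $F$ be a fixed function built from arithmetic operations, $\exp$, $\log$ and finitely many case distinctions by inequalities. Consider all functions*
$$
f=\sum_{i\le J}I(X\in A_i)F\{\vartheta_i,W(O)\}
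$$
*with $|f|\le A$, where the $A_i$ are $J\le n$ disjoint intervals and the $\vartheta_i$ have fixed dimension. Uniformly over these functions,*
$$
|(\mathbb P_n-P)f|\lesssim(JPf^2/n)^{1/2}\log n+AJ(\log n)^2/n.
$$

*Proof.* The real exponential field is o-minimal [10], so a family of sets definable in it is a VC class [11]. By Sauer's lemma on each interval, the subgraphs of the functions $f$ pick out at most $(N+1)^{CJ}$ subsets of $N$ points. Their VC index $V$ is therefore $O(J\log n)$. Now apply the ratio inequality for bounded VC-subgraph classes [12], which gives the uniform bound $C\{(VPf^2\log n/n)^{1/2}+AV\log n/n\}$ with probability tending to one. ∎

Let $\rho(x)=x-1-\log x$. Define $\rho_n$ in the same way, but with the logarithm clipped to $[-4\log n,4\log n]$. Then $\rho_n(x)\ge(\sqrt x-1)^2$. Set
$$
\mathcal D_L(\theta)=\int_{t_L}^\tau Q_t\rho_n(w\cdot x)\,dt,\qquad
\mathcal D(\theta)=\mathcal D_0(\theta)+\sum_h\Lambda_h(0)Ee^{\beta_h^\top Z}.
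$$

**Lemma 2.** *For every $\theta$, $Q_t\rho_n(w\cdot x)\gtrsim\chi(t)+|\check\beta|^2$. If $\tilde\theta$ is in the sieve and $1/\log n\le\tilde y_h\le\log n$, then*
$$
\mathcal D(\hat\theta)\le\mathcal D(\tilde\theta)+C\{\varepsilon_n\mathcal D(\tilde\theta)\}^{1/2}+C\varepsilon_n.
$$
*The same holds for $\mathcal D_L$, uniformly in $L$, if $\tilde\beta=\hat\beta$, $\tilde\phi=\hat\phi$ on $[0,t_L]$, and the bounds on $\tilde y$ hold on $[t_L,\tau]$.*

*Proof.* By A3, the matrix $(\pi_{jh})$ is uniformly diagonally dominant by columns. Hence the matrix with rows $w(t,j,z)^\top$ has a bounded inverse. It follows that $M(t)$ and $\mathcal I$ are positive definite, and that
$$
Q_t\rho_n(w\cdot x)\gtrsim\sum_hE(\sqrt{x_h}-1)^2.
$$
Minimizing the $h$th term over $y_h$ gives $\operatorname{var}(e^{\check\beta_h^\top Z/2})/Ee^{\check\beta_h^\top Z}\gtrsim|\check\beta_h|^2$. Also, $(\sqrt{y_h}-1)^2\lesssim(\sqrt{x_h}-1)^2+|\check\beta_h|^2$. This proves the first claim.

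For a failure time $t\in[t_{i-1},t_i)$, equivalence of norms on polynomials gives $\phi_h(t_i)-\phi_h(t)\ge cn^{-3}\phi_h'(t)$. Hence $\lambda_h(t)\le Cn^3e^{\phi_h(\tau)}$. Writing $A=\sum_h\Lambda_h(\tau)$, condition A1 gives
$$
\ell_n(\theta)\le n\log\{Cn^3(1+A)\}-cnA.
$$
The choice $\phi_h(t)=t$ has $\ell_n\ge-Cn$. Thus $\sum_h\hat\Lambda_h(\tau)\lesssim\log n$, and the fitted $w\cdot x$ is at most $n^4$ at every failure.

Let $f_\theta$ be one subject's log-likelihood ratio against the truth, with the logarithm clipped as above. Clipping can only raise the criterion at $\hat\theta$, and it has no effect at $\tilde\theta$. Therefore $\mathbb P_nf_{\hat\theta}\ge\mathbb P_nf_{\tilde\theta}-o(1/n)$.

We have $Pf_\theta=-\mathcal D(\theta)$, and $|f_\theta|\lesssim\log n$ when $A\lesssim\log n$. The square of the clipped logarithm is at most $C(\log n)^2\rho_n$. The cumulative hazard term is at most $C\min(\log n,\mathcal D+\sqrt{\mathcal D})$. Hence $Pf_\theta^2\lesssim(\log n)^2\mathcal D(\theta)$, and Lemma 1 gives
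$$
|(\mathbb P_n-P)f_\theta|\lesssim\{\varepsilon_n\mathcal D(\theta)\}^{1/2}+\varepsilon_n.
$$
The comparison follows. For $\mathcal D_L$, the contributions from $[0,t_L]$ cancel, and the same argument applies to those from $(t_L,\tau]$. ∎

The next lemma continues a spline accurately from any interval on which it fits well. We omit the cause subscript.

**Lemma 3.** *There are constants $L_0,\eta_0,c_*>0$ with the following property. Let $\phi$ be in the sieve, let $L\ge L_0$, and suppose that*
$$
\Lambda(t_L)/\Lambda_0(t_L)\in[1/2,2],\qquad\eta^2:=\delta^{-1}\int_{I_L}(\sqrt y-1)^2\le\eta_0^2.
$$
*Then the coefficients of $\phi'$ active on $I_L$ are at least $c_*/t_L$. Moreover, some $\tilde\phi$ in the sieve equals $\phi$ on $[0,t_L]$, has $\tilde y\in[1/2,2]$ on $[t_{L-1},\tau]$, and satisfies*
$$
\int_{t_L}^\tau(\tilde y-1)^2\lesssim\delta(\eta^2+L^{-3}).
$$

*Proof.* Put $F=\log\{\Lambda_0+\Lambda(t_L)-\Lambda_0(t_L)\}$, so that $e^FF'=\lambda_0$. For $t\ge t_{L-2m}$ we have $e^F\asymp t$, $F'\asymp1/t$, and $|F^{(i)}|\lesssim t^{-i}$ for $i=2,3$. A quasi-interpolant $\tilde F$ therefore satisfies
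$$
|\tilde F-F|+\delta|\tilde F'-F'|\lesssim(\delta/t)^3\qquad(t\ge t_{L-1}).
$$
On $I_L$ we have $|e^\phi-e^F|\le\int_{I_L}|\lambda-\lambda_0|\lesssim\delta\eta$. By local stability, the coefficients of $\phi-\tilde F$ active there are $O\{(\eta+L^{-2})\delta/t_L\}$.

Give $\tilde\phi$ the coefficients of $\phi$ for basis functions active on $[0,t_L)$, and those of $\tilde F$ otherwise. Then, for $t\ge t_{L-1}$,
$$
|\tilde\phi-F|+t|\tilde\phi'-F'|\lesssim\eta I(t\le t_L+C\delta)+(\delta/t)^2.
$$
This gives the bounds on $\tilde y=e^{\tilde\phi-F}\tilde\phi'/F'$. On each $I_i$ with $i\ge L$, the function $\tilde\phi'$ equals $F'(t_i)\{1+O(\eta+1/L)\}$. By local stability, so do its active coefficients. This proves both monotonicity and the coefficient bound. ∎

### Localization of the error

Let $\mathcal S$ be the set of splines of order $m$ on $[0,\infty)$ with integer knots and nondecreasing coefficients. For $\psi\in\mathcal S$, write $H=e^\psi$ and
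$$
\mathcal E(\psi)=H(0)+\int_0^\infty\rho(H')\,du.
$$
Call $\psi$ *regular* if $\mathcal E(\psi)<\infty$, $H'>0$ everywhere, and $H'(u)\to1$. Such splines exist: taking as coefficients the values of $\log(1+u)$ at the Greville points gives $H'=1+O(1/u)$.

For any regular $\psi_1,\ldots,\psi_k$,
$$
\mathcal D(\hat\theta)/\delta\le Q_0\Big\{w\cdot H(0)+\int_0^\infty\rho(w\cdot H')\,du\Big\}+o_p(1). \tag{5}
$$
To see this, take $\beta=\beta_0$ and give $\phi_h$ the first $L+m-1$ coefficients of $\psi_h+\log\{\delta\lambda_{0,h}(0)\}$. By A4 and continuity of B-splines in their knots, its hazard ratio at time $\delta u$ converges to $H_h'(u)$, uniformly up to the $L$th knot. Continue $\phi_h$ by Lemma 3 and apply Lemma 2. Letting first $n$ and then $L$ tend to infinity gives (5).

In particular,
$$
|\check\beta|^2+\int_0^\tau\chi+\sum_h\hat\Lambda_h(0)\lesssim\delta. \tag{6}
$$
Thus $|\hat\Lambda_h(t)-\Lambda_{0,h}(t)|\lesssim\delta+\sqrt{t\delta}$. After enlarging $L_0$, the ratio condition of Lemma 3 holds for all $L\ge L_0$. Call $I_L$ *good* if $L\ge L_0$ and $\int_{I_L}\chi\le\eta_0^2\delta$, and *bad* otherwise. By (6), there are only $O(1)$ bad intervals.

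**Lemma 4.** *Uniformly in $L\ge0$,*
$$
\int_{t_L}^\tau\chi\lesssim\frac{\delta}{(1+L)^3}+\zeta,\qquad
\int_{t_L}^\tau t\chi\lesssim\frac{\delta^2}{(1+L)^2}+\zeta,\qquad
\int_{t_L}^\tau|y-1|\lesssim\frac{\delta}{1+L}+\sqrt\zeta.
$$

*Proof.* We use the hole-filling device of Widman [13]. Put $\Psi_L=\int_{t_L}^\tau\chi$. If $I_L$ is good, Lemmas 2 and 3 give
$$
\Psi_L\le C(\Psi_{L-1}-\Psi_L+\delta L^{-3}+\zeta).
$$
If $I_L$ is bad and $L\ge L_0$, the same inequality follows from (6). Hence $\Psi_L\le\vartheta\Psi_{L-1}+C(\delta L^{-3}+\zeta)$ with $\vartheta<1$, and iteration gives the first bound. Summation by parts gives the second. The third follows from $|y-1|\lesssim\sqrt\chi+\chi$ and the Cauchy–Schwarz inequality on dyadic blocks of intervals. ∎

We also need a compactness fact. Let $P_n$ be polynomials of degree below $m$ that are nondecreasing and uniformly bounded above on intervals converging to $[i-1,i]$. Then, along a subsequence,
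$$
\text{either }P_n\text{ converges to a polynomial, or }(e^{P_n})'\to0\text{ on }(i-1,i). \tag{7}
$$
Indeed, if $N_n=\sup P_n'\to\infty$, equivalence of norms gives $(e^{P_n})'(u)\le N_ne^{C-c_uN_n}$ with $c_u>0$. If $N_n$ is bounded, a subsequence either converges or tends uniformly to $-\infty$.

Apply (7) to $\psi_{n,h}(u)=\hat\phi_h(\delta u)-\log\{\delta\lambda_{0,h}(0)\}$, which satisfies $e^{\psi_{n,h}(u)}\lesssim1+u$. Along a diagonal subsequence, $y(\delta u)$ has a finite limit $\bar y(u)$ almost everywhere, and $a/\delta$ has a limit $\bar a$. By Fatou's lemma,
$$
\liminf\mathcal D(\hat\theta)/\delta\ge Q_0\Big\{w\cdot\bar a+\int_0^\infty\rho(w\cdot\bar y)\,du\Big\}. \tag{8}
$$
Since $\rho(0)=\infty$, we have $\bar y\ne0$ almost everywhere. If $\bar y_h>0$ almost everywhere, then $\psi_{n,h}$ converges locally in $C^1$ to some $\psi_h\in\mathcal S$, with $H_h(0)=\bar a_h$ and $H_h'=\bar y_h$.

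### Proof of Theorem 1

The upper bounds in the first assertion are (6). If $\delta^{-1}\int\chi\to0$ along a subsequence, then (7) yields a polynomial $\psi$ with $(e^\psi)'=1$ on $(0,1)$, which is impossible. If $a/\delta\to0$, then (7) gives $\bar y=0$ on $(0,1)$, contradicting (8). This proves the lower bounds.

For the expansion, fix $v$ and omit it from $g_v$ and $\xi_v$.

*Step 1: a feasible direction.* Work with one cause at a time, and let $\phi_0=\log\Lambda_0$. The function
$$
s_0(t)=\Lambda_0(t)^{-1}\int_0^tg\,d\Lambda_0
$$
is $C^2$ on $[0,\tau]$. It satisfies $s_0+s_0'/\phi_0'=g$, $s_0(0)=g(0)$ and $s_0'(0)=g'(0)/2$.

Write $\hat\phi'=\sum_ic_iB_i$, and let $r_i$ be the right endpoint of the support of $B_i$. Define
$$
s(0)=g(0),\qquad s'=\sum_iI(c_i\ge c_*/r_i)\,s_0'(r_i)B_i,\qquad\hat g=s+s'/\hat\phi', \tag{9}
$$
with $0/0=0$. Then $|s'|\lesssim(t+\delta)\hat\phi'$, and $\hat\phi-\epsilon s$ is in the sieve for $|\epsilon|\le c$.

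By Lemma 3, no index active on a good interval is omitted in (9). Hence $|s'-s_0'|\lesssim\delta$ on good intervals, and $|s-s_0|\lesssim\delta$ everywhere. Lemma 4 gives $\sup|\hat\Lambda-\Lambda_0|\lesssim\delta+\sqrt\zeta$. Since $1/\hat\phi'=\hat\Lambda/\hat\lambda$,
$$
|\hat g-g|\lesssim
\begin{cases}\delta+\sqrt\zeta+t|y-1|&\text{on good intervals},\\ \delta+t&\text{on bad intervals}.\end{cases}
$$
A bad interval $I_i$ with $i\ge L_0$ satisfies $\delta+\int_{I_i}|y-1|\lesssim\int_{I_i}\chi$. Lemma 4 therefore yields
$$
\int_0^\tau|\hat g-g|^2\lesssim\delta^2+\zeta,\qquad
\int_{t_L}^\tau|y-1||\hat g-g|\lesssim\frac{\delta^2}{1+L}+\delta\sqrt\zeta+\zeta. \tag{10}
$$

*Step 2: the score equation.* Along the path $(\hat\beta+\epsilon v,\hat\phi-\epsilon s)$, the fitted hazard of cause $h$ is multiplied by $e^{\epsilon(v_h^\top Z-s_h)}(1-\epsilon s_h'/\hat\phi_h')$. Thus $\ell_n/n$ has a bounded second derivative near $\epsilon=0$. Near-maximality gives $\mathbb P_nS=o(n^{-1/2})$, where
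$$
S=\sum_j\Delta_j^*\{w^x\cdot(Z_v-\hat g)\}(X,j,Z)-\sum_he^{\hat\beta_h^\top Z}\hat\Lambda_h(X)\{v_h^\top Z-s_h(X)\}.
$$
The function $f=S-v^\top\tilde\ell$ is bounded, and $|w^x-w|^2\lesssim\chi+|\check\beta|^2$. Take $L=\lceil\sqrt K\rceil$. By (6), (10) and Lemma 4,
$$
P\{f^2I(X\le t_L)\}\lesssim\delta,\qquad P\{f^2I(X>t_L)\}\lesssim\delta^2+\zeta.
$$
Apply Lemma 1 with $J=L$ to the first part and with $J=K$ to the second. This gives $(\mathbb P_n-P)f=o(n^{-1/2})+O(\zeta)$, and hence
$$
PS=-v^\top\mathbb P_n\tilde\ell+o(n^{-1/2})+O(\zeta). \tag{11}
$$

*Step 3: the mean of the score.* Since $(\hat\Lambda_hs_h)'=\hat\lambda_h\hat g_h$,
$$
-PS=\int_0^\tau Q_t\{(w\cdot x-1)\,w^x\cdot(\xi+g-\hat g)\}\,dt+\sum_h\hat\Lambda_h(0)E\{e^{\hat\beta_h^\top Z}\xi_h(0)\}. \tag{12}
$$
The last sum equals $Q_0(\sum_hw_ha_h\xi_h)+O(\delta|\check\beta|)$. By (10), the part involving $g-\hat g$ is $O(\delta^2+\zeta)$.

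In the remaining part, write $w^x=w+(w^x-w)$. By (1) and Lemma 4,
$$
\int_0^\tau Q_t\{(w\cdot x-1)(w\cdot\xi)\}\,dt=v^\top\mathcal I\check\beta+O\{|\check\beta|(\delta+\sqrt\zeta)\}. \tag{13}
$$
This leaves the integrand $G=(w\cdot x-1)(w^x-w)\cdot\xi$, which is smooth near $x=1$ and vanishes there to second order. For any $x$, relative perturbations of size $\epsilon$ in the entries of $w$ and $x$ change $w^x$ by $O(\epsilon)$. By A2 and A3, $w_h(t,j,z)=w_h(0,j,z)e^{O(t)}$.

Treating $|y-1|\le1/2$ and $|y-1|>1/2$ separately, we find that replacing $x$ by $y$ and freezing $Q_t,w,\xi$ at time zero changes $Q_tG$ by
$$
O(t\chi+|\check\beta||y-1|+|\check\beta|^2).
$$
This integrates to $O(\delta^2+\zeta)$. The frozen integrand is $O(\chi)$, so $b_n=O(\delta)$, and
$$
-PS=v^\top\mathcal I\check\beta+v^\top b_n+O(\delta^2+\zeta).
$$
Combine this with (11) for a basis of directions $v$. Since $\check\beta\to0$, we obtain first $\check\beta=O_p(\delta)$ and then (4). ∎

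### The limiting variational problem

Put $d=m-1\ge2$. Let $\mathfrak b_d$ be the periodic extension of the $d$th Bernoulli polynomial from $[0,1)$. Its appearance in least-squares spline approximation is classical [14].

**Lemma 5.** *The functional $\mathcal E$ attains its minimum $\mathcal E_*$ on $\mathcal S$. For any minimizer $\psi$, put $q=\psi'$ and $D=1/q-u$. Then:*

*(a) $q>0$ on $[0,\infty)$, and $\int B_iD\le0$ for every $i$;*

*(b) $H-u=O(u^{2-m})$, $H'-1=O(u^{1-m})$ and $D=O(u^{2-m})$ as $u\to\infty$, so $\psi$ is regular;*

*(c) $l^{m-2}D(l-x)\to\mathfrak b_d(x)$ locally uniformly as the integer $l\to\infty$.*

*Proof.* Bounded $\mathcal E$ implies $H(u)\lesssim1+u$. A minimizer therefore exists by (7) and Fatou's lemma.

(a) Take $s=-\int_u^\infty B_i$. For $\epsilon>0$, integration by parts gives
$$
\mathcal E(\psi+\epsilon s)-\mathcal E(\psi)=\int\{\epsilon uB_i-\log(1+\epsilon B_i/q)\}\,du.
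$$
Dividing by $\epsilon$ and letting $\epsilon\downarrow0$ shows that $\int B_i/q\le\int uB_i$. Thus $1/q$ is locally integrable. Since $q$ is locally Lipschitz, it has no zero. When the $i$th coefficient of $q$ is positive, small negative $\epsilon$ is also allowed, and then $\int B_iD=0$.

(b) Finiteness of $\mathcal E$ gives $\int_{i-1}^i|H'-1|\to0$, and hence $H(u)/u\to1$. Equivalence of polynomial norms then gives $uq(u)\to1$. By local stability, the coefficients of $q$ are eventually positive. Therefore, for all $i\ge i_0$,
$$
\int B_i\,(u/q)(1/u-q)\,du=0. \tag{14}
$$
For large $u$, let $\tilde q$ be a quasi-interpolant of $1/u$ of order $m-1$, whose error is $O(u^{-m})$. Write $q-\tilde q=\sum_i\gamma_iB_i/i$. The sequence $\gamma$ is bounded.

Equation (14) reads $(G\gamma)_i=O(i^{1-m})$, where
$$
G_{il}=(il)^{-1}\int B_iB_l\,(u/q)\,du,\qquad i,l\ge i_0,
$$
and the finitely many terms with $l<i_0$ have been moved to the right side. By local stability, $G$ is a bounded, uniformly positive definite band matrix. The entries of the inverse of such a matrix decay geometrically away from the diagonal [15]. Hence $\gamma_i=O(i^{1-m})$ and $q=1/u+O(u^{-m})$. Integrating, and using $H(u)/u\to1$, proves (b).

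(c) Consider $r_l(x)=l^m\{1/(l-x)-q(l-x)\}$. On each compact set these functions are eventually bounded, by a constant independent of the set. By Taylor expansion, $r_l$ is $x^d+o(1)$ plus a spline of order $d$ with integer knots. Thus subsequences converge locally uniformly, and each limit differs from $\mathfrak b_d$ by a bounded spline of order $d$.

By (14), each limit is orthogonal to all B-splines of order $d$ with integer knots. So is $\mathfrak b_d$, because it has mean zero and these B-splines are translates that sum to one. Their Gram matrix is injective on bounded sequences, again by [15]. Hence every limit equals $\mathfrak b_d$. Since $D=(u/q)(1/u-q)$ and $u/q\sim u^2$, (c) follows. ∎

The next lemma shows that a mixture of two shapes improves on the best single shape.

**Lemma 6.** *Let $\psi$ minimize $\mathcal E$. There are a regular $\psi^\dagger$ and a constant $\kappa_m>0$ such that*
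$$
\mathcal E^\dagger(\omega):=\omega H^\dagger(0)+(1-\omega)H(0)+\int_0^\infty\rho\{\omega(H^\dagger)'+(1-\omega)H'\}\,du<\mathcal E_*
$$
*for all $0<\omega\le\kappa_m$.*

*Proof.* Take $\psi^\dagger=\psi+s$ with $s(u)=-\sigma(l-u)_+^d$, where $\sigma>0$ and $l$ is a positive integer. A truncated power at a knot has nonnegative B-spline coefficients [9]. Hence $\psi^\dagger\in\mathcal S$, and it is regular.

We have $\mathcal E^\dagger(0)=\mathcal E_*$. Differentiating in $\omega$ and integrating by parts gives
$$
(\mathcal E^\dagger)'(0)=-\int_0^l\{e^s-1+(e^s)'/q\}\,du=-\int_0^lD\,(e^s)'\,du.
$$
By Lemma 5(b) and (c), as $l\to\infty$,
$$
l^{m-2}(\mathcal E^\dagger)'(0)\to-\sigma d\,\mathcal L(\sigma),\qquad
\mathcal L(\sigma)=\int_0^\infty x^{d-1}e^{-\sigma x^d}\mathfrak b_d(x)\,dx.
$$
It suffices to find $\sigma$ with $\mathcal L(\sigma)>0$.

Let $z=1$ if $d$ is even and $z=2$ if $d$ is odd, so that $z<d$. For $\epsilon>0$, Fubini's theorem gives
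$$
\int_0^\infty\sigma^{-z/d}\mathcal L(\sigma+\epsilon)\,d\sigma=\Gamma(1-z/d)\int_0^\infty x^{z-1}e^{-\epsilon x^d}\mathfrak b_d(x)\,dx.
$$
Integrate the right side by parts $z+1$ times, using $\mathfrak b_{i+1}'=(i+1)\mathfrak b_i$. The only possible boundary term is a multiple of $\mathfrak b_{d+z}(0)$, which vanishes because $d+z$ is odd and at least three. The remaining integral is $O(\epsilon^{1/d})$.

If $\mathcal L\le0$ everywhere, Fatou's lemma as $\epsilon\downarrow0$ would give $\mathcal L\equiv0$. This contradicts uniqueness of the Laplace transform. ∎

### Proof of Theorem 2

Without misclassification, $w$ is a coordinate vector. Hence $w^y=w$, and (1) gives $Q_0(w_h\xi_h)=0$. Thus $b_n=0$, and Theorem 1 gives efficiency for $\nu>1/4$.

Let $\nu\le1/4$. Then $\check\beta=O_p(\delta^2)$ and $\zeta=o_p(\delta^2)$. Choose $v$ supported on cause $h$, with $g_h'(0)=v_h^\top\bar z_h'(0)\ne0$. Equations (10)–(13) give
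$$
v^\top(\mathcal I\check\beta-\mathbb P_n\tilde\ell)=\int_0^\tau Q_t(w_h)(y_h-1)(\hat g_h-g_h)\,dt+o_p(\delta^2). \tag{15}
$$
Compare (8) with (5), using a minimizer of $\mathcal E$ for every cause. It follows that every subsequence has a further subsequence along which $\psi_{n,h}$ converges to a minimizer $\psi$.

By Lemma 4, the bad intervals have bounded indices. We may therefore assume that the finite set of indices omitted in (9) is fixed. Let $N$ be the sum of the corresponding limiting B-splines, and put $\bar N(u)=\int_0^uN$. By (9), locally uniformly,
$$
\delta^{-1}(\hat g_h-g_h)(\delta u)\to\tfrac12g_h'(0)\,(D-\bar N-N/q).
$$
Together with the tail bound in (10), this shows that (15), divided by $\delta^2$, converges to $\tfrac12Q_0(w_h)g_h'(0)\mathcal J$, where
$$
\mathcal J=\int_0^\infty(H'-1)(D-\bar N-N/q)\,du.
$$
Now use $D=(H-u)-H(H'-1)/H'$, the identity $H'(\bar N+N/q)=(H\bar N)'$, and $H-u\to0$. These give
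$$
\mathcal J=-\frac{H(0)^2}{2}-\int_0^\infty\frac{H(H'-1)^2}{H'}\,du+\int_0^\infty ND\,du.
$$
By Lemma 5(a), $\mathcal J<0$. Every subsequential limit is therefore nonzero, which proves the lower bound. The upper bound is (4). ∎

### Proof of Theorem 3

Write $\omega=w_1(0,j,z)$. In both cases $\omega\le\kappa_m$ for both labels, and $\omega>0$ for label 1. Define
$$
\mathcal V_n=\int_0^\tau\Big(\frac{y_1-y_2}{y_1+y_2}\Big)^2dt,
$$
with $0/0=0$. We show that $\mathcal V_n\gtrsim\delta$ and $|b_n|\gtrsim\mathcal V_n$. The theorem then follows from (4), because $n^{-1/2}=o(\delta)$.

*Step 1: the two fitted shapes differ.* Suppose $\mathcal V_n/\delta\to0$ along a subsequence. Then the limits in (8) satisfy $\bar y_1=\bar y_2>0$ almost everywhere. Both rescaled splines therefore converge in $\mathcal S$, with $H_1'=H_2'$.

On $(0,1)$, the function $e^{\psi_1-\psi_2}=\psi_2'/\psi_1'$ is rational. Hence the polynomial $\psi_1-\psi_2$ is constant, and the same identity shows that the constant is zero. Thus $H_1=H_2$ everywhere, and (8) gives
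$$
\liminf\mathcal D(\hat\theta)/\delta\ge Q_0(1)\mathcal E_*.
$$
On the other hand, (5) with the pair $(\psi^\dagger,\psi)$ of Lemma 6 gives
$$
\limsup\mathcal D(\hat\theta)/\delta\le Q_0\mathcal E^\dagger(\omega)<Q_0(1)\mathcal E_*.
$$
This contradiction proves $\mathcal V_n\gtrsim\delta$.

*Step 2: the boundary term controls a covariance.* With $R$ as in (3), put
$$
A=M(0)^{-1}Q_0R,\qquad\bar R_h=R_h-w_h(w\cdot A),\qquad\alpha=a-A.
$$
Then $Q_0\bar R_h=0$. By the definition of $g_v$, the two blocks of $b_n$ are $b_{n,h}=Q_0(Z\bar R_h)$.

Since $\bar R_1+\bar R_2=w\cdot\alpha$, we have
$$
Q_0(w\cdot\alpha)=0,\qquad b_{n,1}+b_{n,2}=Q_0(1)(\alpha_1-\alpha_2)\operatorname{cov}_0(Z,\omega),
$$
where the covariance is under $Q_0/Q_0(1)$. Under this law, $E(\omega\mid Z)$ is a strictly increasing function of $(\beta_{0,1}-\beta_{0,2})^\top Z$. The covariance is therefore nonzero, and $|\alpha|\lesssim|b_n|$.

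Direct substitution in (3) gives $\bar R_1=\omega(1-\omega)\Phi(\omega)+\omega(w\cdot\alpha)$. Here the first term is read as zero when $\omega=0$, and
$$
\Phi(\omega)=a_1-a_2+\int_0^\tau\Big\{y_1-y_2-\frac{y_1-y_2}{\omega y_1+(1-\omega)y_2}\Big\}dt.
$$
For $0<\omega<1$,
$$
\Phi'(\omega)=\int_0^\tau\frac{(y_1-y_2)^2}{\{\omega y_1+(1-\omega)y_2\}^2}\,dt\ge\mathcal V_n. \tag{16}
$$
Let $Q^\circ$ be the probability measure proportional to $\omega(1-\omega)Q_0$. The identities $Q_0\bar R_1=0$ and $Q_0(Z\bar R_1)=b_{n,1}$ now imply
$$
|\operatorname{cov}_{Q^\circ}\{Z,\Phi(\omega)\}|\lesssim|b_n|. \tag{17}
$$

*Step 3: the covariance is bounded below.* In case (i), $Q^\circ$ is concentrated on label 1, where $\omega$ is strictly increasing in a nondegenerate linear combination $V$ of $Z$. By (16), $\Phi(\omega)-\mathcal V_n\omega$ is nondecreasing in $V$. Hence
$$
\operatorname{cov}_{Q^\circ}\{V,\Phi(\omega)\}\ge\mathcal V_n\operatorname{cov}_{Q^\circ}(V,\omega)\gtrsim\mathcal V_n.
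$$

In case (ii), put $\varrho=\lambda_{0,1}(0)/\lambda_{0,2}(0)$ and $V=(\beta_{0,1}-\beta_{0,2})^\top Z$. Then
$$
\omega=\frac{\pi_{j1}\varrho e^V}{\pi_{j1}\varrho e^V+\pi_{j2}}.
$$
For labels with $\pi_{j1}>0$ and small $\varrho$, both $\omega$ and $\partial\omega/\partial V$ are of order $\varrho$. By (16), $\Phi'(\omega)\asymp\Phi'(\varrho)$ on this range. The constants in these relations depend on neither $\varrho$ nor $n$.

Under the probability measure proportional to $\omega Q_0$, the label is independent of $Z$, and their law does not depend on $\varrho$. Under that measure, the covariance of $V$ and $\Phi(\omega)$ is therefore at least $c\varrho\Phi'(\varrho)$. The density of $Q^\circ$ relative to it is $1+O(\varrho)$, and the oscillation of $\Phi(\omega)$ is $O\{\varrho\Phi'(\varrho)\}$. Consequently,
$$
\operatorname{cov}_{Q^\circ}\{V,\Phi(\omega)\}\ge(c\varrho-C\varrho^2)\Phi'(\varrho)\gtrsim\mathcal V_n
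$$
for each sufficiently small fixed $\varrho$.

In both cases, (17) gives $|b_n|\gtrsim\mathcal V_n$. ∎

### Proof of Theorem 4

Hats now refer to the corrected estimator. The proof of Lemma 2 applies unchanged, with $\Lambda_h(0)=0$. The target $\phi_0=\log(1+\Lambda_0)$ is $C^{r+1}$, and its derivative is bounded away from zero. Its quasi-interpolant, shifted to vanish at zero, lies in the sieve for large $n$ and has hazard error $O(\delta^r)$. Therefore
$$
|\check\beta|^2+\int_0^\tau\chi\lesssim\zeta_n:=\delta^{2r}+\varepsilon_n=o(n^{-1/2}).
$$
In particular, $\eta^2:=\max_i\delta^{-1}\int_{I_i}\chi\to0$.

On each $I_i$, repeat the first part of the proof of Lemma 3 with $F=\log\{1+\Lambda_0+\hat\Lambda(t_i)-\Lambda_0(t_i)\}$. Now $e^F\asymp1$, so $|\hat\phi-F|+\delta|\hat\phi'-F'|\lesssim\delta(\eta+\delta^2)$ on $I_i$. Thus $y\to1$ uniformly, and all coefficients of $\hat\phi'$ are bounded away from zero.

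Let $s$ be the quasi-interpolant of $(1+\Lambda_0)^{-1}\int_0^tg\,d\Lambda_0$, shifted so that $s(0)=0$. The path $(\hat\beta+\epsilon v,\hat\phi-\epsilon s)$ is feasible for $|\epsilon|\le c$. Moreover, $\hat g=s+s'/\hat\phi'$ satisfies
$$
|\hat g-g|\lesssim\delta^r+|y-1|+\int_0^\tau|y-1|.
$$
As before, the score $S$ along this path has $\mathbb P_nS=o(n^{-1/2})$, and (12) holds without its last sum. By (1) and the Cauchy–Schwarz inequality, $PS=-v^\top\mathcal I\check\beta+O(\zeta_n)$.

Finally, $P(S-v^\top\tilde\ell)^2\lesssim\zeta_n$, so Lemma 1 gives $(\mathbb P_n-P)(S-v^\top\tilde\ell)=O(\zeta_n)$. Hence $\mathcal I\check\beta=\mathbb P_n\tilde\ell+o_p(n^{-1/2})$. ∎
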